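# Locally Preconditioned Rank Approximation for Recovering Wide Low-Rank Matrices at the Uniqueness Limit

Claude

*Autonomous unpublished manuscript*

**Abstract**—Malek-Mohammadi, Babaie-Zadeh, and Skoglund proved that the largest rank uniformly recovered by globally minimizing a concave rank approximation lies between that of nuclear norm minimization (NNM) and that of rank minimization. We determine this rank exactly and find that it exceeds the NNM value by at most one. We then give a deterministic algorithm that reaches the rank minimization value for wide matrices. For a Gaussian operator on $n_1\times n_2$ matrices with $n_2\ge n_1^{100}$, with high probability, the algorithm recovers all matrices of rank at most $r$ whenever the operator is injective on them. Its sensitivity to noise is optimal up to a constant factor, and it runs in polynomial time once $m\ge 2r(n_2+2n_1)$ measurements are taken. No decoder works with $m<2rn_2$, while NNM and the concave programs need at least $(4-o(1))rn_2$ measurements when $r=o(n_1)$. We also show that a comparable decoder for $n_2=n_1^c$, $1<c<2$, would solve planted random quadratic systems with subquadratically many equations.

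**Index Terms**—Affine Rank Minimization (ARM), Nuclear Norm Minimization (NNM), Rank Approximation, Spherical Section Property, Uniform Recovery.

## I. Introduction

A low-rank matrix can be reconstructed from far fewer linear measurements than it has entries, a fact used in dynamic imaging, quantum state tomography, and system identification. The measurement operator is usually built once and then applied to many signals. One therefore wants a *uniform* guarantee, which covers all low-rank matrices at once, including those that depend on the operator.

Let $\mathcal A:\mathbb R^{n_1\times n_2}\to\mathbb R^m$ be linear, with $2\le n_1\le n_2$ and $m<n_1n_2$. Affine rank minimization and its convex relaxation [2] are

$$\min_X\ \operatorname{rank}(X)\quad\text{s.t.}\quad\mathcal A(X)=b,\tag{1}$$

$$\min_X\ \|X\|_*\quad\text{s.t.}\quad\mathcal A(X)=b.\tag{2}$$

Malek-Mohammadi, Babaie-Zadeh, and Skoglund [1] studied the intermediate programs

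$$\min_X\ F_\delta(X)=\sum_i f\big(\sigma_i(X)/\delta\big)\quad\text{s.t.}\quad\mathcal A(X)=b.\tag{3}$$

We call $f$ *admissible* if it is nondecreasing and strictly concave on $[0,\infty)$, with $f(0)=0$ and $0<f'(0)<\infty$. This covers every function with Property 1 of [1], such as $1-e^{-x}$.

Let $r^*_{\rm arm}$, $r^*_{\rm nnm}$, and $r^*_{f_\delta}$ be the largest $r$ such that (1), (2), and (3), respectively, uniquely recover every matrix of rank at most $r$. The main recovery theorem of [1], Theorem 2 there, states that

$$r^*_{\rm nnm}\le r^*_{f_\delta}\le r^*_{\rm arm}.\tag{4}$$

It does not say how much is gained over NNM, or whether the right-hand side can be reached efficiently.

For Gaussian operators, injectivity on low-rank matrices was analyzed in [3], and uniform guarantees for NNM with explicit constants appear in [4], [5]. The singular value inequality behind (4) is proved in [6]–[8]; the resulting guarantees concern global minimizers of nonconvex programs. Several fast nonconvex methods outperform NNM in experiments where the signal is independent of the operator [9]–[11]. Efficient uniform decoding at the injectivity limit is known for specially constructed algebraic operators [12]. We know of no earlier polynomial-time decoder that provably improves on the uniform threshold of NNM for Gaussian operators.

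We improve (4) in two ways. First, we compute $r^*_{f_\delta}$ for every operator and obtain $r^*_{f_\delta}\le r^*_{\rm nnm}+1$. This short argument carries ideas of Chen and Gu [13] and of Tran and Webster [14] from vectors to matrices. It shows that a substantial uniform gain requires a different decoder.

Our main contribution is such a decoder, called Locally Preconditioned Rank Approximation (LPRA). Let $r^*_{\rm lpra}$ be the largest rank it recovers uniformly. For Gaussian operators with $n_2\ge n_1^{100}$ and $n_2\ll m\ll n_1n_2$, Theorem 4 gives, with high probability,

$$r^*_{\rm nnm}\le r^*_{f_\delta}\le\Big(\frac12+o(1)\Big)r^*_{\rm arm},\qquad r^*_{\rm lpra}=r^*_{\rm arm}.$$

The running time is polynomial for all $r<r^*_{\rm arm}$, and also for $r=r^*_{\rm arm}$ outside a vanishing fraction of the values of $m$. The theorem does not cover square matrices, and its constants are too large for practical use, so we report no experiments. Proposition 1 gives evidence that a polynomial aspect ratio is needed.

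Section II describes the algorithm, Section III states the guarantees, and Section IV proves them. Section V concludes.

*Notations:* Singular values $\sigma_i(X)$ are in decreasing order, and $X_{(r)}$ is a best approximation of rank at most $r$. For matrices and linear maps, $\|\cdot\|$ is the operator norm and $\|\cdot\|_F$ is the Frobenius norm. Matrix spaces carry the Frobenius inner product, and $e_i$ is a standard basis vector. We write $\mathcal A(X)=\sum_iA_ix_i$, where $x_i^T$ is row $i$ of $X$ and $A_i\in\mathbb R^{m\times n_2}$. The operator is *Gaussian* if the entries of the $A_i$ are independent $N(0,1/m)$ variables.

The minimum and maximum of $\|\mathcal A(X)\|_2$ over $\operatorname{rank}X\le s$, $\|X\|_F=1$, are $\alpha_s$ and $\beta_s$. For $r\ge1$, we have $r\le r^*_{\rm arm}$ exactly when $\alpha_{2r}>0$. Counting the dimension of the matrices supported on $\min(2r,n_1)$ rows gives

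$$r^*_{\rm arm}\le m/(2n_2).\tag{5}$$

## II. The LPRA Algorithm

### A. Introduction

Like [1], we use a concave rank approximation whose scale $\delta$ decreases gradually. We apply it through its proximal map. Take the concave function $f(x)=1-(1-x)_+^2$. A global minimizer of

$$\|X-Z\|_F^2+\delta^2F_\delta(X)\tag{6}$$

is $X=ZP$, where $P$ projects onto the right singular vectors of $Z$ with singular values above $\delta$. Indeed, (6) separates over singular values, and the scalar cost is $z^2+2x(\delta-z)$ for $x\le\delta$ and $(x-z)^2+\delta^2$ for $x\ge\delta$.

### B. The main idea

Let $X^\star$ be the unknown matrix. Thresholding methods such as [15] correct an estimate $X$ by a multiple of $\mathcal A^*(b-\mathcal A(X))$. We would like to replace $\mathcal A^*$ by a map $\mathcal B$ for which $\mathrm{id}-\mathcal B\mathcal A$ shrinks every low-rank matrix by a constant factor. This is impossible when $m\ll n_1n_2$, because $\|\mathrm{id}-\mathcal B\mathcal A\|_F^2\ge n_1n_2-m$.

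It becomes possible on a smaller space. The rows of $X^\star$ lie close to a Krylov space of dimension $n_1^{O(1)}$ that can be computed from the data. For matrices with rows in this space, a convex program finds a suitable $\mathcal B$. The part of the error that $\mathcal B$ does not shrink lies close to a space of constant dimension, which we search.

Confining the solutions to a small linear space before searching is a pattern from algebraic list decoding. The property below can be viewed as a metric analogue of the subspace designs used for rectangular rank-metric codes in [16], [17].

### C. Properties of $\mathcal A$

**Definition 1.** The operator $\mathcal A$ has the *complete spherical section property* $\mathrm{CSSP}(\Delta,K,D)$ if

$$\sum_j\Big(\|O_jV\|_F^2-K^2\|\mathcal A(O_jV)\|_2^2\Big)\le\frac{\|V\|_F^2}{\Delta}\tag{7}$$

for every $V\in\mathbb R^{D\times n_2}$ and every orthonormal family $O_1,O_2,\ldots$ in $\mathbb R^{n_1\times D}$.

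Padding with zeros shows that the property passes to smaller $D$. Suppose $D\ge n_1$, and let $W=U\Sigma Q\ne0$ be a thin singular value decomposition (SVD). Taking $O_1=U\Sigma^{1/2}/\|W\|_*^{1/2}$ and $V=\|W\|_*^{1/2}\Sigma^{1/2}Q$ gives

$$\|W\|_F^2\le K^2\|\mathcal A(W)\|_2^2+\frac{\|W\|_*^2}{\Delta},\qquad\text{so}\qquad\alpha_s^2\ge\frac{1-s/\Delta}{K^2}.\tag{8}$$

On the null space, this is the $\Delta$-spherical section property of [1, Def. 1].

Fix $K\ge1$ and $0<\lambda<1$, and set

$$a=\frac{\sqrt{1-\lambda^2}}{K},\qquad\eta=\frac{1-\lambda}{10+5K}.$$

Let $d$ be the least integer with $2\big(\frac{2-a}{2+a}\big)^d\le\eta$.

**Condition 1.** We have $\beta_r\le2$, and $\mathcal A$ has $\mathrm{CSSP}(\Delta,K,4n_1^{2d+1})$ with $\Delta\ge r/\lambda^2$.

By (8), this condition implies $\alpha_r\ge a$.

### D. Refinement for a specific $\delta$

Given an estimate $Z$, let $\mathcal V\subseteq\mathbb R^{n_2}$ be spanned by all vectors

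$$(A_{i_1}^TA_{l_1})\cdots(A_{i_j}^TA_{l_j})v,\qquad0\le j\le d,\tag{9}$$

where $v^T$ is a row of $Z$ or of $\mathcal A^*(b)$. Then $\dim\mathcal V\le4n_1^{2d+1}$. Let $\mathcal L$ be the space of $n_1\times n_2$ matrices with rows in $\mathcal V$. For a linear map $\mathcal B:\mathbb R^m\to\mathcal L$, define

$$\mathcal R=(\mathrm{id}-\mathcal B\mathcal A)|_{\mathcal L},\qquad g(\mathcal B)=\max_{v\in\mathcal V,\ \|v\|_2\le1}\Big(\sum_{i=1}^{n_1}\|\mathcal R(e_iv^T)\|_F^2\Big)^{1/2}.$$

**Lemma 1.** Under Condition 1, there is a map $\mathcal B$ with $\|\mathcal B\|\le K$ and $g(\mathcal B)\le\lambda/\sqrt r$.

The following procedure takes $Z$ and a presumed error bound $\rho>0$.

**Procedure** Refine$(Z,\rho)$

1. Set $\delta=\eta\rho/\sqrt r$ and compute the minimizer $X=ZP$ of (6). If $\operatorname{rank}P>r(1+\eta^{-2})$, return the empty list.
2. Compute $\mathcal V$. Find $\mathcal B$ with $\|\mathcal B\|\le K$ and $g(\mathcal B)\le(\lambda+\eta)/\sqrt r$.
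3. Let $\mathcal R_P$ be the restriction of $\mathcal R$ to $\{W:W=WP\}$. Let $\mathcal S$ be the span of its left singular vectors with singular values above $\eta$.
4. Using a grid, form an $\eta\rho$-net $\mathcal E$ of the ball of radius $2\rho/\eta$ in $\mathcal S$.
5. Return the matrices $X+\mathcal B(b-\mathcal A(X))+E$ for $E\in\mathcal E$.

**Lemma 2.** Under Condition 1, Refine returns at most $L$ matrices, where $L$ depends only on $\eta$. If

$$\operatorname{rank}X^\star\le r,\qquad\|Z-X^\star\|_F\le\rho,\qquad\|b-\mathcal A(X^\star)\|_2\le a\eta\rho/2,\tag{10}$$

then one of them is within Frobenius distance $(1-\eta)\rho$ of $X^\star$.

### E. The final algorithm

**Algorithm** LPRA

*Input:* $\mathcal A$, $b$, $r$, and a number $0<\alpha\le\alpha_{2r}$.

*Initialization:* Set $\widehat X_0=0$. Let $J$ be the least integer with $(1-\eta)^J\le\alpha/48$.

*Body:* For $t=0,1,\ldots$, do the following.

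1. Set $\epsilon_t=\|b-\mathcal A(\widehat X_t)\|_2$. If $\epsilon_t=0$, keep this estimate at all later iterations.
2. Start from the list $\{\widehat X_t\}$. For $j=0,\ldots,J-1$, replace each member $Z$ by the output of Refine$(Z,\rho_j)$, where $\rho_j=2(1-\eta)^j\epsilon_t/\alpha$.
3. Among $\widehat X_t$ and the matrices $Z_{(r)}$ with $Z$ in the final list, let $\widehat X_{t+1}$ be one with the smallest residual.

*Remark 1.* We count real arithmetic operations and treat the SVD as a polynomial-time primitive. The function $g$ is convex and $2\sqrt{n_1}$-Lipschitz in the Frobenius norm, and the set $\{\|\mathcal B\|\le K\}$ has Frobenius radius at most $K\sqrt m$. By Lemma 1, the projected subgradient method completes Step 2 of Refine in $O(K^2mn_1r/\eta^2)$ iterations.

*Remark 2.* The algorithm needs neither the noise level nor any information about the nonzero singular values of $X^\star$.

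## III. Performance Analysis

We first evaluate the middle term of (4). We then give a deterministic guarantee for LPRA and verify its hypothesis for Gaussian operators. All proofs are in Section IV.

### A. Uniqueness

Let $\bar r$ be the largest $r$ such that every $W$ in the null space of $\mathcal A$ satisfies

$$\sum_{i\le r}\sigma_i(W)\le\sum_{i>r}\sigma_i(W).\tag{11}$$

**Theorem 1.** For every $\mathcal A$, every admissible $f$, and every $\delta>0$,

$$r^*_{f_\delta}=\min(\bar r,r^*_{\rm arm})\le r^*_{\rm nnm}+1.$$

### B. Convergence analysis

**Theorem 2.** Assume Condition 1 and $1\le r\le r^*_{\rm arm}$. For every $X^\star$ of rank at most $r$ and every $b\in\mathbb R^m$, the iterates of LPRA satisfy

$$\|\widehat X_t-X^\star\|_F\le\frac{2^{-t}\|b\|_2+c_0\|b-\mathcal A(X^\star)\|_2}{\alpha_{2r}},\qquad c_0=1+\frac{48}{a\eta}.\tag{12}$$

For fixed $K$ and $\lambda$, each iteration takes time polynomial in $n_2$ and $1/\alpha$.

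The noise term is optimal up to $c_0$. To see this, choose $X_1,X_2$ of rank at most $r$ with $\|\mathcal A(X_1-X_2)\|_2=2\nu$ and $\|X_1-X_2\|_F=2\nu/\alpha_{2r}$. The midpoint of their images is consistent with both at noise level $\nu$, so every decoder errs by at least $\nu/\alpha_{2r}$ on one of them.

As noted in [1, Sec. III-B], the spherical section property gives recovery by NNM for $r<\Delta/4$ and uniqueness for $r<\Delta/2$. Under the complete property and $\beta_r\le2$, Theorem 2 with $\lambda^2=1/2$ covers the whole range $r<\Delta/2$.

### C. Gaussian measurements

**Theorem 3.** Fix $K>1$ and $0<\tau<1-K^{-2}$. There is $c>0$ such that the following holds for all large $n_2$. If $n_1\le n_2^{0.01}$, $n_1D\le n_2^{0.47}$, and $n_2\le m<n_1n_2$, then a Gaussian operator has $\mathrm{CSSP}(\tau m/n_2,K,D)$ with probability at least $1-e^{-cn_2}$.

Our main result follows from Theorems 1–3. In it, LPRA is run with $K=2$ and $\lambda=0.85$, so $c_0$ is an absolute constant.

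**Theorem 4.** Let $\mathcal A$ be Gaussian, with $n_2\ge n_1^{100}$ and $m<n_1n_2$. The following statements hold with probability tending to one as $n_2\to\infty$.

(a) The bound (12) holds simultaneously for all $1\le r\le r^*_{\rm arm}$, all $X^\star$ of rank at most $r$, and all $b$. In particular, $r^*_{\rm lpra}=r^*_{\rm arm}$.

(b) Whenever $m\ge2r(n_2+2n_1)$, we have $\alpha_{2r}\ge m^{-4}$. With $\alpha=m^{-4}$, each iteration then takes time $n_2^{O(1)}$, with an absolute exponent. This covers every $r<r^*_{\rm arm}$, and it covers $r=r^*_{\rm arm}$ if $(m\bmod2n_2)\ge2n_1^2$.

(c) If $m=o(n_1n_2)$ and $\varepsilon>0$ is fixed, then $r^*_{\rm nnm}\le r^*_{f_\delta}\le(1+\varepsilon)m/(4n_2)$ for all admissible $f$ and all $\delta>0$.

Beyond the uniqueness limit, the same procedure approximates all low-rank solutions.

**Corollary 1.** For each $\varepsilon>0$ there is $c$ with the following property. Let $\mathcal A$ be Gaussian, with $n_2\ge n_1^c$ and $(1+\varepsilon)rn_2\le m<n_1n_2$. With probability tending to one, for every $b$ and $0<\zeta<1$, one can compute in time $(n_2/\zeta)^c$ a list of at most $(2/\zeta)^c$ matrices such that every solution of $\mathcal A(X)=b$ of rank at most $r$ is within $\zeta\|b\|_2$ of the list.

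### D. The role of the aspect ratio

In a *planted quadratic system*, $u$ is a hidden uniform unit vector in $\mathbb R^{n_1}$. The input consists of $n_1\times n_1$ matrices $\Theta_2,\ldots,\Theta_m$ which, given $u$, are independent standard Gaussian matrices conditioned on $u^T\Theta_lu=0$.

**Proposition 1.** Let $m=3n_2$ and $n_1=o(n_2)$. Suppose there are constants $c,c'>0$ and a deterministic polynomial-time decoder such that, with probability at least $1-e^{-cn_2}$ over a Gaussian $\mathcal A$,

$$\|\widehat X-X^\star\|_F\le c'\|b-\mathcal A(X^\star)\|_2+\|b\|_2/n_2$$

for all rank-one $X^\star$ and all $b$. Then, for every fixed $\varepsilon>0$, a randomized polynomial-time algorithm finds from a planted quadratic system a unit vector $\widehat u$ with $|\widehat u^Tu|\ge1-\varepsilon$, with probability tending to one.

For $n_2\ge n_1^{100}$, LPRA is such a decoder. Indeed, the proof of Theorem 4(a) gives Condition 1 with $\Delta=2.1$ and exponentially small failure probability, and (8) gives $\alpha_2^2\ge1/84$.

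Replacing the exponent 100 by one in $(1,2)$ would thus solve planted systems with subquadratically many equations. Hsieh and Kothari [18] give low-degree evidence that a closely related planted problem is hard in that range. We claim only the reduction, not unconditional hardness.

## IV. Proofs

We use Gaussian concentration and the Chevet–Gordon inequality [19], as well as the Marchenko–Pastur law [20]. We also use the following bound [19]: for $N\ge n$, all singular values of an $N\times n$ standard Gaussian matrix lie within $\sqrt n+t$ of $\sqrt N$, except with probability at most $2e^{-t^2/2}$.

### A. Proof of Theorem 1

The function $f(\cdot/\delta)$ is admissible, so we may take $\delta=1$. By [1, Lems. 2 and 3], with the singular value inequality of [6]–[8], $r\le r^*_{f_\delta}$ holds exactly when

$$\sum_{i\le r}f(\sigma_i(W))<\sum_{i>r}f(\sigma_i(W))\tag{13}$$

for every nonzero $W$ in the null space. The same criterion with $f(x)=x$ describes $r^*_{\rm nnm}$.

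Suppose $1\le r\le r^*_{f_\delta}$. Apply (13) to $tW$, divide by $tf'(0)$, and let $t\downarrow0$. This gives (11), so $r\le\bar r$. Also $r\le r^*_{\rm arm}$, since unique recovery implies injectivity. Thus $\sigma_r(W)>0$ for nonzero null matrices $W$, and (11) is strict at order $r-1$. Hence $r-1\le r^*_{\rm nnm}$.

Conversely, suppose $1\le r\le\min(\bar r,r^*_{\rm arm})$. Let $W\ne0$ be in the null space, and put $s=\sigma_r(W)>0$. Since $f(x)/x$ is strictly decreasing,

$$\sum_{i\le r}f(\sigma_i)\le\frac{f(s)}s\sum_{i\le r}\sigma_i\le\frac{f(s)}s\sum_{i>r}\sigma_i\le\sum_{i>r}f(\sigma_i).$$

Equality throughout would force exactly $2r$ nonzero singular values, all equal to $s$. This contradicts $r\le r^*_{\rm arm}$, so (13) holds. ∎

### B. Proofs of Lemmas 1 and 2 and Theorem 2

*Proof of Lemma 1.* Assume $\mathcal V\ne\{0\}$. Let $\Gamma\succeq0$ have trace one and range in $\mathcal V$, and define $\mathcal T(W)=W\Gamma^{1/2}$ on $\mathcal L$. Let $G_{\mathcal B}$ be the matrix of the quadratic form $v\mapsto\sum_i\|\mathcal R(e_iv^T)\|_F^2$ on $\mathcal V$. Using an eigenbasis of $\Gamma$ gives

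$$\|\mathcal R\mathcal T\|_F^2=\operatorname{trace}(\Gamma G_{\mathcal B}).$$

This is convex in $\mathcal B$ and linear in $\Gamma$, and its maximum over $\Gamma$ is $g(\mathcal B)^2$. By the minimax theorem, it suffices to find, for each $\Gamma$, a map with $\|\mathcal B\|\le K$ and $\|\mathcal R\mathcal T\|_F^2\le1/\Delta$.

Restrict $\mathcal A$ to $\mathcal L$, and let $\mathcal J$ be the positive part of $\mathcal T^2-K^2\mathcal T\mathcal A^*\mathcal A\mathcal T$. Take an orthonormal eigenbasis $W_j$ of the range of $\mathcal J$. Write $W_j=O_jQ$, where the rows of $Q$ form an orthonormal basis of $\mathcal V$. The $O_j$ are orthonormal, and (7) with $V=Q\Gamma^{1/2}$ gives $\operatorname{trace}\mathcal J\le1/\Delta$. Moreover,

$$\|\mathcal TW\|_F^2\le\|K\mathcal A\mathcal TW\|_2^2+\|\mathcal J^{1/2}W\|_F^2\qquad(W\in\mathcal L).$$

We now use the factorization argument of Douglas [21]. The last inequality says that $(K\mathcal A\mathcal TW,\mathcal J^{1/2}W)\mapsto\mathcal TW$ is a well-defined contraction. Extending it by zero on the orthogonal complement of its domain gives contractions $\mathcal C_1,\mathcal C_2$ with

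$$\mathcal T=K\mathcal C_1\mathcal A\mathcal T+\mathcal C_2\mathcal J^{1/2}.$$

For $\mathcal B=K\mathcal C_1$, we obtain $\|\mathcal R\mathcal T\|_F^2\le\operatorname{trace}\mathcal J\le1/\Delta\le\lambda^2/r$. ∎

Before proving Lemma 2, we show that $X^\star$ is close to $\mathcal L$. Let $\Pi$ be the projector onto the column space of $X^\star$.

**Lemma 3.** Under Condition 1 and (10), there is $X'\in\mathcal L$ with

$$X'=\Pi X',\qquad\|X'-X^\star\|_F\le2\eta\rho,\qquad\|b-\mathcal A(X')\|_2\le5\eta\rho.$$

*Proof.* On $\{W:W=\Pi W\}$, the self-adjoint map $\mathcal H(W)=\Pi\mathcal A^*\mathcal A(W)$ has spectrum in $[a^2,4]$. The least-squares solution $X^\circ=\mathcal H^{-1}(\Pi\mathcal A^*b)$ therefore satisfies

$$\|X^\circ-X^\star\|_F\le\|b-\mathcal A(X^\star)\|_2/a\le\eta\rho/2.$$

By the choice of $d$, a rescaled Chebyshev polynomial $p$ of degree $d$ has $p(0)=1$ and $|p|\le\eta$ on $[a^2,4]$. Write $p(x)=1-xq(x)$ and set

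$$X'=p(\mathcal H)(\Pi Z)+q(\mathcal H)(\Pi\mathcal A^*b).$$

Left multiplication by $\Pi$ takes linear combinations of rows, and row $i$ of $\mathcal A^*\mathcal A(W)$ is the transpose of $\sum_lA_i^TA_lw_l$. Thus $X'\in\mathcal L$ by (9). Finally,

$$X'-X^\star=p(\mathcal H)\big(\Pi(Z-X^\star)\big)+(\mathrm{id}-p(\mathcal H))(X^\circ-X^\star).$$

This matrix has rank at most $r$ and norm at most $2\eta\rho$. The residual bound follows from $\beta_r\le2$. ∎

*Proof of Lemma 2.* The range of $P$ lies in the row space of $Z$, hence in $\mathcal V$. Summing the bound on $g(\mathcal B)^2$ over an orthonormal basis of this range gives

$$\|\mathcal R_P\|_F^2\le\operatorname{rank}(P)/r\le1+\eta^{-2}.\tag{14}$$

Therefore $\dim\mathcal S\le2\eta^{-4}$, and the size of $\mathcal E$ is bounded in terms of $\eta$.

Now assume (10). Since $\sum_{i>r}\sigma_i(Z)^2\le\rho^2$, we have $\operatorname{rank}P\le r+\rho^2/\delta^2$, so Step 1 does not return the empty list. Take $X'$ from Lemma 3 and put

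$$W_1=X'(I-P),\qquad W_2=(X'-Z)P.$$

Both belong to $\mathcal L$, and $W_1+W_2=X'-X$. Hence

$$X'-X-\mathcal B(b-\mathcal A(X))=\mathcal RW_1+\mathcal RW_2-\mathcal B(b-\mathcal A(X')).\tag{15}$$

We bound the three terms on the right in turn.

For unit vectors $u$ and $v\in\mathcal V$, Cauchy–Schwarz gives $\|\mathcal R(uv^T)\|_F\le g(\mathcal B)$. Since $W_1$ has rank at most $r$, its SVD yields

$$\|\mathcal RW_1\|_F\le g(\mathcal B)\|W_1\|_*\le(\lambda+\eta)\|W_1\|_F.$$

Write $W_1=\Pi(X'-Z)(I-P)+\Pi Z(I-P)$. The first summand has norm at most $(1+2\eta)\rho$. The second has rank at most $r$ and operator norm at most $\delta$, so its Frobenius norm is at most $\eta\rho$. Thus

$$\|\mathcal RW_1\|_F\le(\lambda+\eta)(1+3\eta)\rho\le(\lambda+4\eta)\rho.$$

Next, $\|W_2\|_F\le(1+2\eta)\rho$. By (14) and $\eta\le1/15$, we have $\|\mathcal RW_2\|_F\le2\rho/\eta$. The component of $\mathcal RW_2$ orthogonal to $\mathcal S$ has norm at most $\eta\|W_2\|_F\le2\eta\rho$. Some $E\in\mathcal E$ is therefore within $3\eta\rho$ of $\mathcal RW_2$.

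The last term of (15) has norm at most $5K\eta\rho$. Adding $\|X'-X^\star\|_F\le2\eta\rho$, we find that the output associated with $E$ has error at most

$$\big(\lambda+(9+5K)\eta\big)\rho=(1-\eta)\rho.\qquad∎$$

*Proof of Theorem 2.* Put $\nu=\|b-\mathcal A(X^\star)\|_2$. Every iterate has rank at most $r$, so

$$\|\widehat X_t-X^\star\|_F\le(\epsilon_t+\nu)/\alpha_{2r}.\tag{16}$$

Suppose $\epsilon_t>48\nu/(a\eta)$. Then the right-hand side of (16) is at most $\rho_0$. For $j<J$, we have $\rho_j>\epsilon_t/24$, and hence $\nu\le a\eta\rho_j/2$. Applying Lemma 2 $J$ times shows that the final list contains a matrix $Z$ within $\rho_J\le\epsilon_t/24$ of $X^\star$. Consequently,

$$\|Z_{(r)}-X^\star\|_F\le2\|Z-X^\star\|_F\le\epsilon_t/12.$$

Splitting an SVD into two parts gives $\beta_{2r}\le\sqrt2\beta_r\le3$. Thus $\epsilon_{t+1}\le\epsilon_t/4+\nu\le\epsilon_t/2$.

The residuals never increase, so $\epsilon_t\le\max\{2^{-t}\|b\|_2,\,48\nu/(a\eta)\}$ for all $t$. Substitution in (16) proves (12).

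An iteration calls Refine at most $JL^J$ times, where $J\le1+\eta^{-1}\ln(48/\alpha)$. Each call takes polynomial time by Remark 1. ∎

### C. Proof of Theorem 3

We express (7) as a lower bound for a Gaussian matrix with matrix coefficients. Bounds of this kind go back to Haagerup and Thorbjørnsen [22]. We use the following theorem of Bandeira, Boedihardjo, and van Handel.

**Lemma 4** ([23, Thm. 2.1]). Let $H=H_0+\sum_wg_wH_w$, with self-adjoint $N\times N$ coefficients, $N\ge2$, and independent standard Gaussian $g_w$. Let $H_{\rm free}=H_0\otimes1+\sum_wH_w\otimes s_w$, where $(s_w)$ is a free semicircular family. Define

$$\sigma^2=\Big\|\sum_wH_w^2\Big\|,\qquad v=\sup_{\|x\|_2=1}\Big\|\sum_wx_wH_w\Big\|_F,\qquad\sigma_*=\sup_{\|x\|_2=1}\Big\|\sum_wx_wH_w\Big\|,$$

where $x$ is complex and the sums exclude $H_0$. For every $t\ge0$, with probability at least $1-e^{-t^2}$, every eigenvalue of $H$ is within

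$$\omega=c_1\big(\sqrt{\sigma v}\,(\log N)^{3/4}+\sigma_*t\big)$$

of the spectrum of $H_{\rm free}$. Here $c_1$ is a universal constant.

*Step 1: Reformulation.* Put $k=n_1D$ and $\mu=n_2/m\in(1/n_1,1]$. For $C=[C_1\ \cdots\ C_{n_1}]\in\mathbb R^{k\times k}$, with $C_i\in\mathbb R^{k\times D}$, define

$$M_C=\sum_iC_i\otimes A_i,\qquad S_C=\sum_iC_i^TC_i\otimes I_{n_2}.$$

Given an orthonormal family $(O_j)$, let row $j$ of $C_i$ be row $i$ of $O_j$, and set any unused rows to zero. Then $\|C\|\le1$. If $x$ stacks the rows of $V$, the left side of (7) equals $x^T(S_C-K^2M_C^TM_C)x$. It therefore suffices to prove

$$S_C-K^2M_C^TM_C\preceq(\mu/\tau)I\qquad\text{for all }\|C\|\le1.\tag{17}$$

*Step 2: The free model.* Fix $C$ with $\|C\|\le1$. Write $M_C=\sum_wg_wG_w$, where $G_{(i,p,q)}=m^{-1/2}C_i\otimes e_pe_q^T$. Direct summation gives

$$\sum_wG_w^TG_w=S_C\preceq n_1I,\qquad\sum_wG_wG_w^T=\mu\,CC^T\otimes I_m\preceq\mu I.\tag{18}$$

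Realize the semicircular family on the full Fock space as $s_w=\ell_w+\ell_w^*$, where the $\ell_w$ are isometries with orthogonal ranges. Then $M_{\rm free}=M_++M_-$, with $M_+=\sum_wG_w\otimes\ell_w$ and $M_-=\sum_wG_w\otimes\ell_w^*$.

By (18), $M_+^*M_+=S_C\otimes1$ and $M_-M_-^*\preceq\mu I$. Hence $\|M_+x\|\le\|M_{\rm free}x\|+\sqrt\mu\|x\|$. Squaring and using $(y+z)^2\le K^2y^2+z^2/(1-K^{-2})$ gives

$$S_C\otimes1-K^2M_{\rm free}^*M_{\rm free}\preceq\kappa I,\qquad\kappa=\frac{\mu}{1-K^{-2}}.\tag{19}$$

*Step 3: Transfer to the Gaussian matrix.* Define

$$Y=\begin{bmatrix}KM_C\\(n_1I-S_C)^{1/2}\end{bmatrix},\qquad H=\begin{bmatrix}0&Y^T\\Y&I\end{bmatrix}.$$

By (18), $\sigma\le K\sqrt{n_1}$. A unit vector $x=(x_w)$ corresponds to $m\times n_2$ matrices $X_i$ with $\sum_i\|X_i\|_F^2=1$, and

$$\sum_wx_wG_w=\frac1{\sqrt m}(C\otimes I_m)\begin{bmatrix}I_D\otimes X_1\\\vdots\\I_D\otimes X_{n_1}\end{bmatrix}.\tag{20}$$

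Thus $\sigma_*\le K/\sqrt m$ and $v\le K\sqrt{2D/m}$. The dimension of $H$ is at most $3km$. Apply Lemma 4 with $t=k\log m$. The size assumptions give

$$\omega=O(n_2^{-0.03}\log n_2),\qquad\omega\sqrt{n_1}=o(\mu).$$

For $z<1$, taking a Schur complement shows that $z$ is in the spectrum of $H$ exactly when $z^2-z$ is in the spectrum of $Y^TY$. The same holds in the free model, where (19) gives $Y_{\rm free}^*Y_{\rm free}\succeq(n_1-\kappa)I$.

Suppose the smallest eigenvalue $y$ of $Y^TY$ is below $n_1$. Write $y=z^2-z$ with $-\sqrt{n_1}\le z\le0$. On the event of Lemma 4, the spectrum of $H_{\rm free}$ contains a point $z'$ with $|z'-z|\le\omega<1$. Then $z'<1$, and

$$n_1-\kappa\le z'^2-z'\le y+4\omega\sqrt{n_1}.$$

The resulting lower bound on $y$ also holds if $y\ge n_1$. Since $Y^TY=n_1I-S_C+K^2M_C^TM_C$, we conclude that

$$S_C-K^2M_C^TM_C\preceq\big(\kappa+o(\mu)\big)I\tag{21}$$

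with probability at least $1-e^{-k^2\log^2m}$. The error term is uniform in $C$.

*Step 4: All coefficients.* The ball $\{\|C\|\le1\}$ has a $1/m$-net in operator norm with at most $(3m)^{k^2}$ points. With probability tending to one, (21) holds on this net and $\max_i\|A_i\|\le3$.

On this event, factoring $M_C$ as in (20) gives $\|M_C\|\le3\sqrt{n_1}\|C\|$ for every $C$. The left side of (21) is therefore $O(n_1)$-Lipschitz on the ball, and passing from the net to the ball costs $O(n_1/m)=o(\mu)$. Since $\tau<1-K^{-2}$, (17) holds with probability tending to one.

*Step 5: The exponential bound.* Choose $1<K'<K$ and $\tau<\tau'<1-K'^{-2}$. By Steps 1–4, the operators with $\mathrm{CSSP}(\tau'/\mu,K',D)$ have Gaussian measure at least $1/2$. By Gaussian concentration, except with probability $e^{-ms^2/2}$, there is such an operator $\mathcal A'$ with $\|\mathcal A-\mathcal A'\|_F\le s$.

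The map $O\mapsto OV$ has norm at most $\|V\|_F$, so

$$\sum_j\|(\mathcal A-\mathcal A')(O_jV)\|_2^2\le s^2\|V\|_F^2.$$

With $c_2=(K'^{-2}-K^{-2})^{-1}$, we also have

$$K'^2\|\mathcal A'(W)\|_2^2\le K^2\|\mathcal A(W)\|_2^2+c_2\|(\mathcal A-\mathcal A')(W)\|_2^2.$$

Hence $\mathcal A$ satisfies (7) with $1/\Delta=\mu/\tau'+c_2s^2$. Taking $s^2=\mu(1/\tau-1/\tau')/c_2$ completes the proof, because $m\mu=n_2$. ∎

### D. Proofs of Theorem 4 and Corollary 1

*Proof of Theorem 4.* By (5), we may assume $m\ge2n_2$.

*(a)* For $K=2$ and $\lambda=0.85$, we have $\eta=0.0075$ and $(2-a)/(2+a)<0.77$. Since $2(0.77)^{22}<0.0075$, it follows that $d\le22$. Thus $D=4n_1^{2d+1}$ satisfies $n_1D\le4n_2^{0.46}\le n_2^{0.47}$ for large $n_2$.

Theorem 3 with $\tau=0.7$ gives the CSSP with $\Delta=0.7m/n_2$. For $r\le m/(2n_2)$, this yields $\Delta\ge1.4r>r/\lambda^2$. The Chevet–Gordon inequality gives

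$$\mathbb E\beta_r\le1+\sqrt{r/m}\,(\sqrt{n_1}+\sqrt{n_2}).\tag{22}$$

At $r=\lfloor m/(2n_2)\rfloor$, this is at most $1+1/\sqrt2+o(1)$. Since $\beta_r$ is 1-Lipschitz in $\mathcal A$, we have $\beta_r\le2$ except with exponentially small probability. Condition 1 therefore holds for all $r\le m/(2n_2)$ with probability $1-e^{-\Omega(n_2)}$. Theorem 2 and (5) prove (a).

*(b)* Rudelson and Vershynin [24, Thm. 1.1] show that an $N\times n$ standard Gaussian matrix $G$, with $N\ge n$, satisfies

$$\mathbb P\big\{\sigma_n(G)\le x(\sqrt N-\sqrt{n-1})\big\}\le(c_3x)^{N-n+1}+e^{-c_4N}\qquad(x>0),$$

where $c_3,c_4>0$ are absolute constants.

Put $s=2r<n_1$. For a fixed $U\in\mathbb R^{n_1\times s}$ with orthonormal columns, the map $Y\mapsto\mathcal A(UY)$ is an $m\times sn_2$ Gaussian matrix with entry variance $1/m$. We have $m-sn_2\ge2sn_1$ and $\sqrt m-\sqrt{sn_2-1}\ge1/(2\sqrt m)$. Its smallest singular value therefore exceeds $2m^{-4}$, except with probability at most

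$$(4c_3m^{-3})^{2sn_1}+e^{-c_4m}.$$

The matrices $U$ have an $m^{-5}$-net in operator norm of size at most $(3m^5)^{sn_1}$. The failure probability over all these nets is at most

$$\sum_{s\ge1}(48c_3^2/m)^{sn_1}+n_1(3m^5)^{n_1^2}e^{-c_4m}=o(1).$$

Also $\|\mathcal A\|\le3\sqrt{n_1}\le m$ with probability tending to one. Approximating an arbitrary $U$ by a net point gives $\alpha_s\ge2m^{-4}-m\cdot m^{-5}=m^{-4}$. The running time follows from Theorem 2.

Finally, $r\le r^*_{\rm arm}$ implies $4rn_1<2n_1^2\le2n_2$. In each of the two cases listed in (b), (5) gives $m-2rn_2\ge2n_1^2$, so $m\ge2r(n_2+2n_1)$.

*(c)* Put $\gamma=m/n_2=o(n_1)$ and $r=\lfloor(1+\varepsilon)\gamma/4\rfloor+1$. If $r>\gamma/2$, the claim follows from (5). Otherwise, let $W_1$ minimize $\|\mathcal A(W)\|_2$ over unit matrices supported on the first $r$ rows. Since $r/\gamma\in[1/4,1/2]$, the Marchenko–Pastur law gives

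$$\|\mathcal A(W_1)\|_2\le1-\sqrt{r/\gamma}+o(1)$$

with high probability. Up to sign, $W_1$ is uniform on the unit sphere of $\mathbb R^{r\times n_2}$. As $r=o(n_2)$, it follows that $\|W_1\|_*=(1-o(1))\sqrt r$.

On matrices supported on the other rows, $\mathcal A$ is surjective, with smallest nonzero singular value at least $(1-o(1))\sqrt{(n_1-r)/\gamma}$. There is thus a matrix $W_2$ on those rows with $\mathcal A(W_2)=\mathcal A(W_1)$ and

$$\|W_2\|_*\le\sqrt{n_1-r}\,\|W_2\|_F\le\sqrt\gamma-\sqrt r+o(\sqrt\gamma)<\|W_1\|_*.$$

The null matrix $W=W_1-W_2$ satisfies $\sum_{i\le r}\sigma_i(W)\ge\|W_1\|_*$, because $W_1$ consists of $r$ rows of $W$. It also satisfies $\sum_{i>r}\sigma_i(W)\le\|W_2\|_*$, because $\operatorname{rank}W_1\le r$. Hence $\bar r<r$, and Theorem 1 proves (c). ∎

*Proof of Corollary 1.* Choose $\lambda<1$, $K>1$, and $\tau<1-K^{-2}$ with $(1+\varepsilon)\lambda^2\tau\ge1$. For large enough $c$, Theorem 3 and (22) give Condition 1 with probability tending to one. Every solution of rank at most $r$ then has norm at most $\|b\|_2/a$.

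For $b\ne0$, start from $Z=0$ and $\rho=\|b\|_2/a$. Apply Refine through $j=\lceil\eta^{-1}\ln(1/(a\zeta))\rceil$ levels, multiplying $\rho$ by $1-\eta$ at each level. By Lemma 2, the resulting list has at most $L^j$ members and approximates every solution as required. ∎

### E. Proof of Proposition 1

All asymptotic estimates in this proof hold in probability.

*Construction.* Draw an $n_1\times n_2$ standard Gaussian matrix $G$, and write $G=\Xi Q$ with $\Xi=(GG^T)^{1/2}$. Complete the rows of $Q$ to an orthonormal basis by the rows of $Q_\perp$. Set

$$B_1=G,\qquad B_l=\Theta_lQ+\Theta_l'Q_\perp\quad(l\ge2),$$

with fresh standard Gaussian matrices $\Theta_l'$. For a Haar orthogonal $m\times m$ matrix $U$, define

$$\mathcal A_1(X)=m^{-1/2}U\big(\langle B_l,X\rangle\big)_{l=1}^m,\qquad b=Ue_1/\sqrt3.$$

Let $v=Q^Tu$ and $X^\star=uv^T$. Then $\langle B_l,X^\star\rangle=0$ for $l\ge2$. Since $\|\Xi/\sqrt{n_2}-I\|=o(1)$, we have $\|\mathcal A_1(X^\star)-b\|_2=o(1)$. Likewise, $g=G^Tu$ satisfies $\|g/\|g\|_2-v\|_2=o(1)$.

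*Coupling.* We show that $\mathcal A_1$ can be coupled with a Gaussian operator $\mathcal A_0$ so that $\|\mathcal A_1-\mathcal A_0\|_F=o(1)$.

Condition on $u$. The components $(I-uu^T)B_l$ are already independent standard Gaussians in their subspace. The remaining rows $u^TB_l$ form an $m\times n_2$ matrix. Its first row is $g^T$, and its other rows form $N(I-vv^T)$ for an independent standard Gaussian matrix $N$. Replacing $v$ by $g/\|g\|_2$ changes this matrix by $o(\sqrt m)$ in Frobenius norm.

After this replacement and multiplication by $U$, the matrix is orthogonally invariant on both sides and independent of the other components. Its singular values are $\|g\|_2$ and those of an $(m-1)\times(n_2-1)$ standard Gaussian matrix. It remains to couple this ordered list $(s_i')$ with the singular values $(s_i)$ of an $m\times n_2$ standard Gaussian matrix.

Realize the smaller Gaussian matrix as a corner of the larger one. By interlacing, the counting functions of the two lists differ by at most three, so $\sum_i|s_i-s_i'|=O(\sqrt{n_2})$. After division by $\sqrt{n_2}$, both lists have the same limiting law, whose support is $[\sqrt3-1,\sqrt3+1]$. Neither list has outliers, since $\|g\|_2/\sqrt{n_2}\to1$ lies in this interval. Hence $\max_i|s_i-s_i'|=o(\sqrt{n_2})$, and $\sum_i(s_i-s_i')^2=o(m)$. This gives the coupling.

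*Decoding.* Fix a small $h>0$. Run the decoder on $b$ and $\mathcal A=\sqrt{1-h^2}\mathcal A_1+h\mathcal G$, where $\mathcal G$ is a fresh Gaussian operator. Replacing $\mathcal A_1$ by $\mathcal A_0$ would make $\mathcal A$ exactly Gaussian. Given $\mathcal A_0,\mathcal A_1$ at distance at most $s$, the likelihood ratio of these two conditional laws has second moment at most $e^{ms^2/h^2}$. By Cauchy–Schwarz, the guarantee of the decoder fails for $\mathcal A$ with probability at most

$$o(1)+\exp\Big(\frac{ms^2}{2h^2}-\frac{cn_2}2\Big).$$

This tends to zero for a small fixed $s$. Since $\|b-\mathcal A(X^\star)\|_2\le2h+o(1)$, the output is within $2c'h+o(1)$ of $uv^T$. For small enough $h$, its leading left singular vector is the required $\widehat u$. ∎

## V. Conclusion

The concave programs in (4) gain at most one in uniformly recoverable rank over NNM. For polynomially wide matrices and Gaussian measurements, a graduated concave approximation combined with a local preconditioner closes the whole gap to rank minimization. It needs only $(2+o(1))rn_2$ measurements in polynomial time, which is optimal and, for $r=o(n_1)$, asymptotically at most half of what NNM requires. We have not optimized the exponent 100. Proposition 1 suggests that it cannot be reduced below 2, and its best value remains open.
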